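# Escaping Saddle Points with Uniformly Dissipative Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-dependent noise can make a diffusion uniformly dissipative even when its Gibbs target comes from a non-convex objective. We ask which saddle points such an objective may have. We measure the cost by the best condition number among all diffusions, reversible or not, that preserve the Gibbs measure at inverse temperature $\gamma$ and contract in $L_p$, $p\ge2$, under a common noise. A single nondegenerate saddle makes this cost exponential in $\gamma$, unless some negative eigenvalue of its Hessian has multiplicity at least $p+1$. Conversely, every Hessian with such an eigenvalue occurs at cost $O(\gamma)$. For the Mexican hat in $\mathbb R^d$, the cost is $e^{\Omega(\gamma)}$, $\Theta(\gamma)$ or $\Theta(\sqrt\gamma)$ according as $d$ is below, equal to or above $p+1$. Explicit diffusions attain both polynomial orders.

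## 1 Introduction

Suppose that we wish to minimize $f:\mathbb R^d\to\mathbb R$ by simulating a diffusion with invariant density $\pi_\gamma\propto e^{-\gamma f}$, for large $\gamma$. The simplest certificate of fast convergence is *uniform dissipativity*: any two copies driven by the same noise approach each other at a fixed rate. For the Langevin diffusion this requires strong convexity. Erdogdu, Mackey and Shamir [6] observed that a non-constant diffusion coefficient lifts this requirement, and they designed a uniformly dissipative diffusion for the non-convex function $c\log(1+\frac12|x|^2)$.

That function has only one critical point. Can a better design handle a saddle, and at what cost? The designer may choose the drift, the noise and the dimension of the Brownian motion anew at each temperature, so a negative answer must cover all these choices. We determine exactly which Hessians are possible at subexponential cost.

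- If every negative eigenvalue at some saddle has multiplicity less than $p+1$, then every $L_p$-contractive design has condition number $e^{\Omega(\gamma)}$. For a generic objective, subexponential cost therefore requires a unique critical point.
- Every other saddle Hessian occurs in an objective that has designs of condition number $O(\gamma)$. In the mean-square case, a triple negative eigenvalue is what is needed.
- Every saddle costs at least order $\sqrt\gamma$. The Mexican hat attains this order when $d>p+1$, and costs exactly order $\gamma$ when $d=p+1$.

Section 2 defines the condition number. Sections 3 and 4 give the lower bounds and the designs, and Section 5 applies them to the Mexican hat. The main proofs are in the appendices.

### 1.1 Related work

Uniform dissipativity gives Wasserstein decay [7, 17], Stein factors and optimization guarantees [6], and error bounds for Euler and Runge–Kutta samplers [9, 14]. These works assume the condition or verify it for a chosen diffusion.

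The closest negative results concern constant noise. In that setting, Monmarché shows that contraction with prefactor one is equivalent to strong monotonicity of the drift, whatever the value of $p$ [11, 13]. He also constrains the contraction of all drifts with a given invariant law through its Poincaré constant [12]. Lelièvre et al. [8] and Cui, Tong and Zahm [3] do optimize over state-dependent noise, but their criterion is the spectral gap. We know of no earlier obstruction at a saddle that covers all state-dependent noises.

Two of our ideas come from geometry. The gradient Brownian flow on $S^n$ is $p$-th moment stable for $p<n$ [1, 5], and the same conformal vector fields destabilize the identity as a harmonic map for $n\ge3$ [16]. Our designs extend this flow to Euclidean space, and its threshold is the source of ours. Our lower bound uses spring networks that are prestress stable in the sense of Connelly and Whiteley [2]. The obstructions of Elworthy and Rosenberg [5] are topological, whereas ours distinguishes objectives that differ by a linear change of variables.

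## 2 The Condition Number of a Target: Preliminaries

Fix $p\ge2$. We consider diffusions $dZ_t=b(Z_t)\,dt+\sigma(Z_t)\,dB_t$ with Lipschitz coefficients $b:\mathbb R^d\to\mathbb R^d$ and $\sigma:\mathbb R^d\to\mathbb R^{d\times l}$, where $l$ is arbitrary. We write $a=\sigma\sigma^\top$ and denote the generator by $\mathcal A$.

**Condition 1 (Growth).** The objective $f$ is continuous, and $f(x)\ge c_1\log(1+|x|)-c_2$ for some $c_1>0$ and $c_2\in\mathbb R$.

We assume this throughout. By Laplace's principle, as $\gamma\to\infty$ the second moment of $\pi_\gamma$ stays bounded and $\pi_\gamma$ concentrates on the minimizers of $f$.

**Condition 2 (Uniform dissipativity of order $p$).** For some rate $k>0$ and all $x\ne y$,
$$2\langle b(x)-b(y),x-y\rangle+\|\sigma(x)-\sigma(y)\|_F^2+(p-2)\frac{|(\sigma(x)-\sigma(y))^\top(x-y)|^2}{|x-y|^2}\le-k|x-y|^2 .$$

By Itô's formula, this is equivalent to $\|Z_t^x-Z_t^y\|_{L_p}\le e^{-kt/2}|x-y|$ for copies driven by the same noise. For $p=2$ it is the condition of [6, Prop. 3.3]. For $p>2$ it is weaker than the operator-norm condition stated there.

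Call $(b,\sigma)$ a *design* if it preserves $\pi_\gamma$ and satisfies Condition 2. Its *condition number* is $\kappa=2\operatorname{Lip}(b)/k$, and we set
$$\mathsf K_p(f,\gamma)=\inf_{\text{designs}}\kappa,\qquad \inf\emptyset=\infty .$$
For the Langevin diffusion, $\kappa$ is the usual condition number of a strongly convex $f$. The example of [6, Sec. 5.1] has bounded $\mathsf K_2$.

This ratio controls the Euler method. A step of size $k/(2\operatorname{Lip}(b)^2)$ multiplies mean squared distances by at most $1-\kappa^{-2}$. Conversely, suppose that a step of size $\eta$ multiplies them by at most $1-\varepsilon$. Then $\eta\operatorname{Lip}(b)\le2$, and Condition 2 holds with $p=2$ and $k=\varepsilon/\eta$. Hence $\varepsilon\le4/\mathsf K_2$.

We build designs from the recipe [10]
$$b=\frac1{2\pi_\gamma}\langle\nabla,\pi_\gamma(a+c)\rangle,\tag{1}$$
where $c$ is a skew-symmetric matrix field and the divergence acts on rows. It gives $\int\mathcal A\phi\,d\pi_\gamma=0$ for all $\phi\in C_c^\infty$, which for Lipschitz coefficients is equivalent to invariance [4].

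For a unit vector $\xi$, define
$$D(\xi)=2\langle\xi,\partial_\xi b\rangle+\|\partial_\xi\sigma\|_F^2+(p-2)|(\partial_\xi\sigma)^\top\xi|^2 .$$
Condition 2 implies $D\le-k$ wherever these derivatives exist. For smooth coefficients, the converse follows by integrating along segments and applying Jensen's inequality.

**Notation.** A *saddle* is a critical point near which $f$ is $C^2$ and at which the Hessian is invertible and has a negative eigenvalue. Local maxima are included. Constants $C$ and asymptotic notation may depend on $f,d,p$, but never on $\gamma$ or the design.

## 3 Lower Bounds on the Condition Number

Our first result needs only the Hessian at one point.

**Theorem 3.1 (Exponential cost of saddles).** Suppose that $f$ has a saddle at which every negative Hessian eigenvalue has multiplicity less than $p+1$. Then there is $c_0>0$ such that $\mathsf K_p(f,\gamma)\ge e^{c_0\gamma}$ for all large $\gamma$.

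A saddle with one or two negative eigenvalues, counted with multiplicity, meets this hypothesis in every linear coordinate system. Measuring contraction in a fixed weighted Euclidean norm therefore does not help with such saddles.

**Corollary 3.2 (Generic objectives).** Let $f$ be a smooth Morse function whose Hessian has simple eigenvalues at every critical point. If $\liminf_{\gamma\to\infty}\gamma^{-1}\log\mathsf K_p(f,\gamma)=0$, then $f$ has exactly one critical point.

Indeed, all critical points must then be local minima. Their gradient-flow basins are disjoint open sets covering $\mathbb R^d$, so there is only one.

The saddles left out of Theorem 3.1 still have a cost, as we prove in Appendix C.

**Proposition 3.3 (Minimal cost of a saddle).** If $f$ has a saddle, then $\mathsf K_p(f,\gamma)=\Omega(\sqrt\gamma)$.

### 3.1 A sufficient condition for exponential cost

To prove Theorem 3.1, we run finitely many particles with the same noise and join them by springs. Contraction drains the spring energy, while invariance of $\pi_\gamma$ keeps each particle from climbing. We look for a configuration in which these two requirements conflict.

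**Definition 1 (Trap).** Let $V$ be a finite set, and let
$$\mathcal E(\mathbf y)=\sum_{\{\alpha,\beta\}\subset V}c_{\alpha\beta}|y_\alpha-y_\beta|^p,\qquad c_{\alpha\beta}\ge0,\quad \mathbf y\in(\mathbb R^d)^V.$$
A *trap* for $f$ consists of such an energy, a bounded open set $U$ with $\min_{\bar U}\mathcal E>0$, and a configuration $\mathbf x\in U$ such that
$$\min_{\mathbf y\in\partial U}\ \max\Big\{\mathcal E(\mathbf y)-\mathcal E(\mathbf x),\ \max_{\alpha\in V}\big(f(y_\alpha)-f(x_\alpha)\big)\Big\}>0.\tag{2}$$

**Proposition 3.4 (Traps force exponential cost).** If $f$ has a trap, then $\mathsf K_p(f,\gamma)\ge e^{c_0\gamma}$ for some $c_0>0$ and all large $\gamma$.

**Proposition 3.5 (Traps at saddles).** Under the hypothesis of Theorem 3.1, $f$ has a trap.

These results, proved in Appendices A and B, give Theorem 3.1. A trap for $f$ is also a trap for $(f-\min f)^\theta$, $\theta>0$. The theorem therefore extends to the generalized Gibbs measures of [6] whenever this function satisfies Condition 1.

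## 4 Explicit Designs with Polynomial Condition Number

We begin with the Mexican hat $h(y)=\frac14(|y|^2-1)^2$ on $\mathbb R^m$, whose Hessian at the origin is $-I$.

**Proposition 4.1 (A design for the hat).** Let $m\ge p+1$ and $N=\gamma/(m-1)\ge1$. With $u=N|y|^2$, define
$$\sigma_h(y)=\sqrt{1+u}\;I-\frac{Nyy^\top}{\sqrt{1+u}},\qquad b_h(y)=-\Big[\frac N{(1+u)^2}+\frac{m-1}2\Big(N+\frac u{1+u}\Big)\Big]y .\tag{3}$$
This is a design for $h$ with $k=\frac12$ and $\operatorname{Lip}(b_h)=O(\gamma)$.

The noise is a rank-one correction of the form used in [6, Sec. 5.1]. It is strong along spheres and weak across them. The drift points inward everywhere, and it is the tangential noise that carries mass out to the unit sphere.

One eigenspace of this kind can compensate for all the other unstable directions of a saddle.

**Theorem 4.2 (The multiplicity threshold is exact).** Let $H$ be an invertible symmetric $d\times d$ matrix with a negative eigenvalue of multiplicity at least $p+1$. Then there is a smooth $f$ satisfying Condition 1 with
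$$\nabla f(0)=0,\qquad\nabla^2f(0)=H,\qquad\mathsf K_p(f,\gamma)=O(\gamma).$$

Both results are proved in Appendix D.

## 5 Application to the Mexican Hat

For the hat we can identify the best polynomial orders.

**Theorem 5.1 (Three regimes).** For $h$ on $\mathbb R^d$, as $\gamma\to\infty$,
$$\mathsf K_p(h,\gamma)=\begin{cases}e^{\Omega(\gamma)}&\text{if } d<p+1,\\ \Theta(\gamma)&\text{if } d=p+1,\\ \Theta(\sqrt\gamma)&\text{if } d>p+1.\end{cases}$$

The proof is in Appendix E. In the mean-square case, the three regimes are $d\le2$, $d=3$ and $d\ge4$.

The hat also shows that Theorem 3.1 is not a consequence of slow mixing. Let $d\ge p+1$ and $f(x)=h(Mx)$, where $M$ is positive definite with simple eigenvalues. The image of (3) under $M^{-1}$ preserves the Gibbs measure of $f$, has an $O(\gamma)$-Lipschitz drift, and has Wasserstein rate $\|M\|\|M^{-1}\|e^{-t/4}$. This prefactor can be arbitrarily close to one. Yet $\nabla^2f(0)=-M^2$, so every uniformly dissipative design has exponential condition number.

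## 6 Conclusion

A saddle Hessian is compatible with uniform dissipativity of order $p$ at subexponential cost exactly when it has a negative eigenvalue of multiplicity at least $p+1$. Generic objectives with saddles thus call for certificates that allow a prefactor, such as distant dissipativity.

Our classification concerns Hessians: an objective whose saddles all pass the test may still have a trap elsewhere. We also leave open whether $\mathsf K_p$ is finite in the exponential case.

## A Proof of Proposition 3.4: Traps force exponential cost

In every lower bound we rescale time so that $\operatorname{Lip}(b)=1$, and then bound $k$ from above. Condition 2 makes $\sigma$ $\sqrt2$-Lipschitz in the Frobenius norm. For $X\sim\pi_\gamma$, stationarity of the first two moments gives
$$\mathbb E\,b(X)=0,\qquad\mathbb E\big[2\langle b(X),X\rangle+\|\sigma(X)\|_F^2\big]=0.\tag{4}$$
The first identity yields $|b(x)|\le\mathbb E|x-X|$. The second then yields $\mathbb E\|\sigma(X)\|_F^2\le C$. Hence
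$$|b(x)|+\|\sigma(x)\|_F\le C(1+|x|).\tag{5}$$

Let $3\delta$ be the minimum in (2). Choose a product of balls around $\mathbf x$, contained in $U$, on which $\mathcal E\le\mathcal E(\mathbf x)+\delta$ and $f(y_\alpha)\le f(x_\alpha)+\delta$ for all $\alpha$. Start $\mathbf Z=(Z^\alpha)_{\alpha\in V}$ uniformly on this product, drive all particles by the same Brownian motion, and let $\tau$ be the exit time from $U$.

Condition 2 and Itô's formula give
$$\mathbb E\,\mathcal E(\mathbf Z_{t\wedge\tau})+k\,(\min\nolimits_{\bar U}\mathcal E)\,\mathbb E[t\wedge\tau]\le\mathcal E(\mathbf x)+\delta.\tag{6}$$

The law of $Z_0^\alpha$ is dominated by $Ce^{-\gamma(f(y)-f(x_\alpha)-\delta)}dy$. This measure is invariant, so it dominates the law of $Z^\alpha_s$ for every $s$. Choose a nonnegative $\phi_\alpha\in C_c^\infty(\{f>f(x_\alpha)+2\delta\})$ that equals one on the compact set
$$\{y_\alpha:\ \mathbf y\in\bar U,\ f(y_\alpha)\ge f(x_\alpha)+3\delta\}.$$
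Since $\phi_\alpha(Z_0^\alpha)=0$, Itô's formula and (5) give
$$\mathbb E\,\phi_\alpha(Z^\alpha_{t\wedge\tau})\le\int_0^t\mathbb E|\mathcal A\phi_\alpha(Z_s^\alpha)|\,ds\le Cte^{-\gamma\delta}.\tag{7}$$

If $\tau\le t$, then either $\mathcal E(\mathbf Z_\tau)\ge\mathcal E(\mathbf x)+3\delta$ or $\phi_\alpha(Z^\alpha_\tau)=1$ for some $\alpha$. Markov's inequality, (6) and (7) therefore imply
$$1\le\frac C{kt}+\frac{\mathcal E(\mathbf x)+\delta}{\mathcal E(\mathbf x)+3\delta}+Cte^{-\gamma\delta}.$$
Taking $t=e^{\gamma\delta/2}$ gives $k\le Ce^{-\gamma\delta/2}$ for large $\gamma$. ∎

## B Proof of Proposition 3.5: Traps at saddles

We first build a stable network on the unit sphere of one eigenspace. This is the only step that uses the multiplicity bound.

**Lemma B.1 (Stable spherical networks).** Let $1\le m<p+1$. There are a finite set $S\subset S^{m-1}$, spanning $\mathbb R^m$ and summing to zero, and symmetric weights $\omega_{ee'}\ge0$ with the following properties.

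1. $\sum_{e'}\omega_{ee'}(e-e')=e$ for every $e\in S$.
2. On tangent fields, that is, fields with $v_e\perp e$, the form
$$F(v)=\sum_{\{e,e'\}}\omega_{ee'}\Big[|v_e-v_{e'}|^2+(p-2)\frac{\langle v_e-v_{e'},e-e'\rangle^2}{|e-e'|^2}\Big]-\sum_e|v_e|^2$$
is nonnegative. It vanishes only if $v_e=Ae$ for a skew-symmetric matrix $A$.

*Proof.* For $m=1$, take $S=\{\pm1\}$ and $\omega=\frac12$. Now let $m\ge2$, and write $t=\langle e,e'\rangle$. Since $p>m-1$, we can choose an integer $M\ge2$ so large that
$$\int_{S^{m-1}}(1+t)^M(1-t)\Big[p\,\frac{1+t}2-(m-1)\Big]de'>0.\tag{8}$$
By [15], there is a finite set $S$ on which every polynomial of degree at most $2M$ has the same average as on the sphere. It spans $\mathbb R^m$ and sums to zero.

By the Funk–Hecke formula, the kernel $(1+t)^M$ acts on harmonics of degree $j\le M$ with eigenvalues $\theta_j>0$, where
$$\theta_{j+1}/\theta_j=(M-j)/(M+j+m-1)<1 .$$
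These harmonics remain orthonormal on $S$. The discrete kernel thus has the same eigenvalues on them and vanishes on their orthogonal complement. The weights $\omega_{ee'}=(1+t)^M/(|S|(\theta_0-\theta_1))$ satisfy property 1.

Suppose first that $v$ is tangent and $\sum_ev_e=0$. The spectrum just described gives $\sum\omega_{ee'}|v_e-v_{e'}|^2\ge\sum|v_e|^2$, with equality only for a linear field $v_e=Ae$. In that case $\langle Ae,e\rangle^2$ has spherical average zero, so $A$ is skew-symmetric.

Among tangent fields, the orthogonal complement of the mean-zero fields consists of the fields $v^z_e=z-\langle z,e\rangle e$, $z\in\mathbb R^m$. They satisfy
$$\langle v^z_e-v^z_{e'},e-e'\rangle=-\tfrac12\langle z,e+e'\rangle|e-e'|^2 .$$
Half the gradient of $F$ at $v^z$ therefore has $e$-component
$$\sum_{e'}\omega_{ee'}\Big[v^z_e-v^z_{e'}-\frac{p-2}2\langle z,e+e'\rangle(e-e')\Big]-v_e^z .$$
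The summand is a polynomial in $e'$ of degree at most $M+2\le2M$, so the sum equals a spherical integral. The result is linear in $z$ and $O(m)$-equivariant in $(e,z)$. Its tangential part is thus $\vartheta v_e^z$ for a constant $\vartheta$. Hence the fields $v^z$ lie in one eigenspace of $F$ and are $F$-orthogonal to the mean-zero tangent fields.

It remains to show that $\vartheta>0$. Sum over an orthonormal basis of vectors $z$, and use the identity $|S|=\sum_{\{e,e'\}}\omega_{ee'}|e-e'|^2$, which follows from property 1. This gives
$$\sum_zF(v^z)=\sum_{\{e,e'\}}\omega_{ee'}|e-e'|^2\Big[p\,\frac{1+t}2-(m-1)\Big],$$
which is positive by (8). ∎

Let $H$ be the Hessian at the saddle, and let $q(y)=\langle y,Hy\rangle$. Decompose orthogonally
$$\mathbb R^d=E_1\oplus\dots\oplus E_J\oplus E_+,$$
where $H=-\lambda_iI$ on $E_i$, $\lambda_1>\dots>\lambda_J>0$, and $H$ is positive definite on $E_+$.

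We construct a trap for $q$. A spherical network in $E_i$ could shrink by sliding towards $E_j$ with $j<i$. We prevent this by tying it to a much larger network in $E_j$.

**Step 1: The network.** Take $S_i\subset E_i$, $\omega$ and $F_i$ from Lemma B.1. Put $S_{J+1}=\{0\}$ and $\lambda_{J+1}=\lambda_J$. Fix $\rho>0$ with $(1+\rho)\lambda_j<\lambda_i$ whenever $i<j\le J$. For small $\varepsilon>0$, let $R_i=\varepsilon^i$.

For $i\le J+1$ and $e\in S_i$, place a node $e$ at $R_ie$. For each $j<i$ and $e'\in S_j$, also place a *satellite* $(e,e')$ at $R_i(e+e')$. Call this configuration $\mathbf x$. The edges have the following stiffnesses $w$.

| Edge | Stiffness |
|---|---|
| $0$ to $e\in S_i$, for $i\le J$ | $1$ |
| $e$ to $e'$ within $S_i$, for $i\le J$ | $\rho\,\omega_{ee'}$ |
| satellite $(e,e')$ to $e'$ | $\sqrt\varepsilon$ |
| satellite $(e,e')$ to $e$ | $\sqrt\varepsilon\,(R_j/R_i-1+\lambda_j/\lambda_i)\ge\varepsilon^{-1/2}$ |

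Define
$$\mathcal E(\mathbf y)=\frac2p\sum_{\text{edges}}w_{\alpha\beta}|x_\alpha-x_\beta|^{2-p}|y_\alpha-y_\beta|^p .$$

**Step 2: Equilibrium.** We claim that
$$\sum_\beta w_{\alpha\beta}(x_\alpha-x_\beta)=-\mu_\alpha Hx_\alpha,\tag{9}$$
where $\mu_0=0$ and all other multipliers are positive.

At a satellite, the left side is $\sqrt\varepsilon R_i(e+\frac{\lambda_j}{\lambda_i}e')$, so $\mu_{(e,e')}=\sqrt\varepsilon/\lambda_i$. At the node $0$, it vanishes because each $S_j$ sums to zero. For the same reason, the edges from $e\in S_i$ to its own satellites contribute zero. The first two types of edge contribute $(1+\rho)R_ie$, and the third type contributes $\sqrt\varepsilon\sum_{j>i}|S_j|(R_i-R_j)e$. Thus $\mu_e=(1+\rho)/\lambda_i+O(\sqrt\varepsilon)$, which proves the claim.

By (9), the Lagrangian $\mathcal L(\mathbf y)=\mathcal E(\mathbf y)+\sum\mu_\alpha q(y_\alpha)$ satisfies
$$\mathcal L(\mathbf x+\mathbf v)-\mathcal L(\mathbf x)=Q_\varepsilon(\mathbf v)+o(|\mathbf v|^2),$$
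where
$$Q_\varepsilon(\mathbf v)=\sum_{\text{edges}}w_{\alpha\beta}\Big[|v_\alpha-v_\beta|^2+(p-2)\frac{\langle v_\alpha-v_\beta,x_\alpha-x_\beta\rangle^2}{|x_\alpha-x_\beta|^2}\Big]+\sum_\alpha\mu_\alpha q(v_\alpha).$$

**Step 3: Stability.** The group $G=\prod_{i\le J}SO(E_i)$ preserves $\mathcal E$ and $q$. Call $\mathbf v$ *admissible* if it is normal to the orbit $G\mathbf x$ at $\mathbf x$ and $\langle Hx_\alpha,v_\alpha\rangle=0$ for all $\alpha$. We claim that, for small $\varepsilon$, $Q_\varepsilon$ is positive definite on admissible vectors.

Write $v^i$ and $v^+$ for components in $E_i$ and $E_+$. Dropping nonnegative terms gives
$$Q_\varepsilon(\mathbf v)\ge Q_0(\mathbf v)+\varepsilon^{-1/2}\sum_{(e,e')}|v_{(e,e')}-v_e|^2-C\sqrt\varepsilon\,|\mathbf v|^2,$$
where
$$Q_0(\mathbf v)=\sum_{i\le J}\Big\{\rho F_i\big((v_e^i)_{e\in S_i}\big)+\sum_{e\in S_i}\Big[\rho|v_e^i|^2+|v_e-v_0|^2+\frac{1+\rho}{\lambda_i}q(v_e)\Big]\Big\}.$$

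Suppose that the claim fails along a sequence $\varepsilon\to0$. Take a limit $\mathbf v$ of admissible unit vectors with $Q_\varepsilon\le0$. Then $Q_0(\mathbf v)\le0$ and $v_{(e,e')}=v_e$ for every satellite.

The directions of the vectors $Hx_\alpha$ do not depend on $\varepsilon$. For $e\in S_i$ and $e'\in S_j$ with $j<i$, we therefore have $v_e\perp e$ and $v_e\perp\lambda_ie+\lambda_je'$. It follows that $v_e\perp E_j$ for all $j<i$. In particular, $v_0\in E_+$. Consequently,
$$Q_0(\mathbf v)=\sum_{i\le J}\Big\{\rho F_i+\sum_{e\in S_i}\Big[\sum_{i<j\le J}\Big(1-\frac{(1+\rho)\lambda_j}{\lambda_i}\Big)|v_e^j|^2+|v_e^+-v_0|^2+\frac{1+\rho}{\lambda_i}q(v_e^+)\Big]\Big\}.$$
Every term is nonnegative, so every term vanishes. Hence $v_0=0$, and $v_e=A_ie$ on $S_i$ for a skew-symmetric map $A_i$ of $E_i$, which we extend by zero.

The fields $\alpha\mapsto\sum_iA_ix_\alpha/R_i$ are tangent to $G\mathbf x$, and they converge to $\mathbf v$ as $\varepsilon\to0$. They are orthogonal to the admissible vectors that also converge to $\mathbf v$. Thus $\mathbf v=0$, a contradiction. Fix an $\varepsilon$ for which the claim holds.

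**Step 4: The trap.** Let $U$ be the open $\eta$-neighborhood of $G\mathbf x$. For small $\eta$, the energy is positive on $\bar U$. Suppose that (2) fails for $q$ along a sequence $\eta\to0$. After applying elements of $G$, we obtain points $\mathbf y=\mathbf x+\eta\mathbf v_\eta$, with $\mathbf v_\eta$ a unit normal to the orbit, for which every bracket in
$$[\mathcal E(\mathbf y)-\mathcal E(\mathbf x)]+\sum_\alpha\mu_\alpha[q(y_\alpha)-q(x_\alpha)]=\eta^2\big(Q_\varepsilon(\mathbf v_\eta)+o(1)\big)$$
is nonpositive. Each summand is then $O(\eta^2)$, which gives $\langle Hx_\alpha,(\mathbf v_\eta)_\alpha\rangle=O(\eta)$. A limit of the $\mathbf v_\eta$ is thus an admissible unit vector with $Q_\varepsilon\le0$, contradicting Step 3. So $q$ has a trap.

Finally, let $x_*$ be the saddle. As $s\to0$, the functions $2s^{-2}(f(x_*+sy)-f(x_*))$ converge to $q$ locally uniformly. Inequality (2) is strict, so it holds for them when $s$ is small. The map $y\mapsto x_*+sy$ then gives a trap for $f$. ∎

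## C Proof of Proposition 3.3: Minimal cost of a saddle

Put the saddle at $0$, with Hessian $H$, and normalize $\operatorname{Lip}(b)=1$. We first show that
$$\Lambda:=\sqrt\gamma\,|b(0)|+\gamma\|\sigma(0)\|_F^2\le C\tag{10}$$
for all designs at large $\gamma$.

The process $\sqrt\gamma Z_t$ has coefficients $\tilde b(x)=\sqrt\gamma\,b(x/\sqrt\gamma)$ and $\tilde\sigma(x)=\sqrt\gamma\,\sigma(x/\sqrt\gamma)$, with Lipschitz constants at most $1$ and $\sqrt2$. It preserves the density $e^{-\gamma(f(x/\sqrt\gamma)-f(0))}$, which tends to $e^{-\langle x,Hx\rangle/2}$ locally uniformly.

Suppose that $\Lambda\to\infty$ along a sequence of designs with $\gamma\to\infty$. Along a subsequence, $\tilde b/\Lambda$ and $\tilde\sigma\tilde\sigma^\top/\Lambda$ converge locally uniformly to constants $b_\infty$ and $a_\infty$ with $|b_\infty|+\operatorname{tr}a_\infty=1$. Passing to the limit in the weak stationarity equation gives
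$$2\langle b_\infty,Hx\rangle+\langle Hx,a_\infty Hx\rangle-\operatorname{tr}(a_\infty H)=0\quad\text{for all }x.$$
Since $H$ is invertible, both constants vanish. This contradiction proves (10).

Now apply Condition 2 to the pair $(X,0)$ with $X\sim\pi_\gamma$. By (4), (5) and (10),
$$k\,\mathbb E|X|^2\le2\langle b(0),\mathbb EX\rangle+2\langle\sigma(0),\mathbb E\sigma(X)\rangle\le C\gamma^{-1/2}.$$
The origin is not a minimizer, so $\mathbb E|X|^2$ is bounded away from zero. ∎

## D Proofs of the Upper Bounds

**Proof of Proposition 4.1.** Let $n=m-1\ge p$, $r=|y|$, $\hat y=y/r$ and $\bar r=(r^2+1/N)^{1/2}$. The matrix $\sigma_h$ has radial eigenvalue $s=(1+u)^{-1/2}$ and tangential eigenvalue $\tau=(1+u)^{1/2}$. With $c=0$, the recipe (1) gives the drift $B(r)\hat y$, where
$$2B=(s^2)'+\gamma r(1-r^2)s^2+\frac{n(s^2-\tau^2)}r=-r\Big[\frac{2N}{(1+u)^2}+nN+\frac{nu}{1+u}\Big].$$
This is $b_h$. Both coefficients are smooth and Lipschitz, and $\operatorname{Lip}(b_h)=O(\gamma)$.

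Direct differentiation gives
$$\frac{\tau-s}r=\tau',\qquad\tau'^2=\frac{Nu}{1+u},\qquad s'^2=\frac{Nu}{(1+u)^3},\qquad 2B'\le\frac{N(6u-2)}{(1+u)^3}-nN-\frac{nu}{1+u}.$$
Write a unit vector as $\xi=\xi_1\hat y+\xi_2e$, with $e\perp\hat y$ and $|e|=1$. Then
$$\partial_\xi\sigma_h=\xi_1\big(s'\hat y\hat y^\top+\tau'(I-\hat y\hat y^\top)\big)-\xi_2\tau'(e\hat y^\top+\hat ye^\top),\qquad(\partial_\xi\sigma_h)^\top\xi=(s'\xi_1^2-\tau'\xi_2^2)\hat y .$$
By convexity of the square, $D(\xi)\le D_1\xi_1^2+D_2\xi_2^2$, where
$$D_1=2B'+(p-1)s'^2+n\tau'^2\le\frac N{1+u}\Big[\frac{(n+5)u-2}{(1+u)^2}-n\Big]-\frac{nu}{1+u},$$
$$D_2=\frac{2B}r+p\tau'^2\le-(n-p)N-\frac{pN+nu}{1+u}.$$
For $n\ge2$,
$$\frac{(n+5)u-2}{(1+u)^2}\le\frac{(n+5)^2}{4(n+7)}\le\frac{3n}4 .$$
Since $(N+u)/(1+u)=(1+r^2)/\bar r^2\ge1$, we conclude that
$$D(\xi)\le-\frac{1+r^2}{2\bar r^2}-(n-p)N\xi_2^2\le-\frac12 .\tag{11}$$
The bound $D\le-\frac12$ extends to $y=0$ by continuity. ∎

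**Proof of Theorem 4.2.** Rotating coordinates and multiplying $f$ by a constant, we may assume that $H=\operatorname{diag}(-I_m,H')$ with $m\ge p+1$. If $m=d$, take $f=h$. Otherwise write $x=(y,z)\in\mathbb R^m\times\mathbb R^{d-m}$, and keep the notation above.

Fix a smooth radial cutoff $\chi(y)$ that equals one near $0$ and is supported in $\{r\le\frac12\}$. Fix $\Psi\in C_c^\infty$ that equals $\frac12\langle z,(H'-I)z\rangle$ near $0$. For a small $\delta>0$, let $\psi(z)=\delta^2\Psi(z/\delta)$ and
$$f(y,z)=h(y)+\tfrac12|z|^2+\chi(y)\psi(z).$$
Then $\nabla f(0)=0$ and $\nabla^2f(0)=H$. We take $\gamma\ge\max(\delta^{-2},n)$. The constants below do not depend on $\delta$.

The Langevin drift in $z$ contains the term $-\chi\nabla\psi$, whose derivative is not small. We cancel it with a stream coefficient. Define the smooth field
$$v(y)=\gamma\,\iota(r)\,y,\qquad\iota(r)=\int_0^1\theta^{m-1}e^{-\gamma\Gamma}\,d\theta,\qquad\Gamma=h(\theta y)-h(y).$$
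It solves $\operatorname{div}(e^{-\gamma h}v)=\gamma e^{-\gamma h}$. For $r\le\frac12$, we have $\Gamma\ge\frac38r^2(1-\theta)$ and $0\le r\partial_r\Gamma\le2\Gamma$. Hence
$$\iota+r|\iota'|\le\int_0^1(1+2\gamma\Gamma)e^{-\gamma\Gamma}d\theta\le\frac C{1+\gamma r^2},$$
and so, on the support of $\chi$,
$$|v|\le C/\bar r,\qquad\|\nabla v\|\le C/\bar r^2.\tag{12}$$

Take
$$\sigma=\begin{pmatrix}\sigma_h(y)&0\\0&\sqrt{2/\gamma}\,I\end{pmatrix},\qquad c=\frac{2\chi}\gamma\begin{pmatrix}0&-v\nabla\psi^\top\\ \nabla\psi\,v^\top&0\end{pmatrix}.$$
The recipe (1) gives $b=(b_h(y),-z)+(R_y,R_z)$, where
$$R_y=-\frac{n\psi}{2\bar r^2}\nabla\chi+\chi g\,v,\qquad R_z=\langle v,\nabla\chi\rangle(\gamma^{-1}-\chi\psi)\nabla\psi,\qquad g=\langle\nabla\psi,z+\chi\nabla\psi\rangle-\gamma^{-1}\Delta\psi .$$
The functions $\psi$, $g$ and $(\gamma^{-1}-\chi\psi)\nabla\psi$ have $C^1$ norm at most $C\delta$. Moreover, $\bar r$ is bounded below on the support of $\nabla\chi$. By (12), the remainder $R=(R_y,R_z)$ is $O(\gamma)$-Lipschitz and satisfies
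$$|\langle\xi,\partial_\xi R\rangle|\le C\delta\,(1+|\xi_y|^2/\bar r^2)$$
for every unit vector $\xi=(\xi_y,\xi_z)$.

By (11) and $|\xi_y|^4\le|\xi_y|^2$, the other terms of $D(\xi)$ total at most
$$-\frac{1+r^2}{2\bar r^2}|\xi_y|^2-2|\xi_z|^2\le-\tfrac14(1+|\xi_y|^2/\bar r^2).$$
A sufficiently small fixed $\delta$ therefore gives $D\le-\frac18$, while $\operatorname{Lip}(b)=O(\gamma)$. ∎

## E Proof of Theorem 5.1: Three regimes

Theorem 3.1 settles the case $d<p+1$. Proposition 3.3 gives the lower bound for $d>p+1$, and Proposition 4.1 gives the upper bound for $d=p+1$. We prove the two remaining bounds, with $n=d-1$.

### E.1 The upper bound for $d>p+1$

Let $\varphi=1/(\sqrt N\,\bar r(1+\bar r))$ and $\sigma_*=\sqrt\varphi\,I$. Since $1-r^2=(1-\bar r)(1+\bar r)+1/N$, the recipe (1) with $c=0$ gives
$$2b_*=\nabla\varphi+n\varphi y+n\sqrt N\,(y/\bar r-y).$$
We have $\varphi\le\min(1,\bar r^{-2})$, $|\nabla\varphi|\le2\varphi/\bar r$ and $\|\nabla^2\varphi\|\le C\varphi/\bar r^2$. Thus $\nabla^2\varphi$, $\nabla(\varphi y)$ and $|\nabla\sqrt\varphi|^2$ are all $O(\bar r^{-2})$. Also,
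$$\sqrt N\,\langle\xi,\partial_\xi(y/\bar r)\rangle=\frac{\xi_1^2}{\sqrt N\,\bar r^3}+\frac{\sqrt N\,\xi_2^2}{\bar r}\le\bar r^{-2}+N\xi_2^2 .$$
It follows that $\operatorname{Lip}(b_*)=O(N)$ and that the form $D_*$ of $(b_*,\sigma_*)$ satisfies
$$D_*(\xi)\le-n\sqrt N+C\bar r^{-2}+nN\xi_2^2 .$$

The pair $(b_h+\delta b_*,\,[\sigma_h,\sqrt\delta\,\sigma_*])$ satisfies (1), and its form is $D+\delta D_*$. Because $n>p$, the bound (11) absorbs both positive terms when $\delta$ is a small constant. This gives a design with $k=\delta n\sqrt N$ and an $O(N)$-Lipschitz drift. ∎

### E.2 The lower bound for $d=p+1$

We use the normalized measure on spheres, and write $\nabla_S$ and $\operatorname{div}_S$ for the tangential derivative and its tangential trace.

**Lemma E.1 (Critical spherical inequality).** Let $n\ge2$, let $V:S^n\to\mathbb R^d$ be Lipschitz, and put $\nu(x)=\langle V(x),x\rangle$. Then, in $L^2$ norms,
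$$\|\nabla_SV\|^2+\frac{n-2}n\|\operatorname{div}_SV\|^2\ge n\|V\|^2-2n\sqrt d\,\|V\|\|\nu\|.$$

*Proof.* Let $V_0=|V_0|e$ be the mean of $V$, with $|e|=1$, and let $V_2$ be its componentwise projection on harmonics of degree two. The spherical Laplacian has eigenvalues $0,n,2n+2,\dots$, so
$$\|\nabla_SV\|^2-n\|V\|^2\ge-n|V_0|^2+(n+2)\|V_2\|^2 .$$
Put $\ell(x)=\langle x,e\rangle$, so that $\|\ell\|=d^{-1/2}$, and let $\zeta=(|V_0|-\sqrt d\,\|\nu\|)_+$.

The field $\ell x-e/d$ is a harmonic of degree two with norm $\sqrt n/d$. Pairing it with $V$ gives $\sqrt n\,\|V_2\|\ge\zeta$. The divergence theorem gives $\int\ell\operatorname{div}_SV=-|V_0|+d\int\ell\nu$, and hence $\|\operatorname{div}_SV\|\ge\sqrt d\,\zeta$.

Since $n+2+(n-2)d=n^2$, the left side of the lemma is at least $n\|V\|^2-n(|V_0|^2-\zeta^2)$. Finally, $|V_0|^2-\zeta^2\le2\sqrt d\,\|V\|\|\nu\|$. ∎

Now let $p=n$, and take any design with $\operatorname{Lip}(b)=1$. Denote by $A(r)$, $T(r)$ and $B(r)$ the averages of $|\sigma^\top\hat y|^2$, $\|\sigma\|_F^2$ and $\langle b,\hat y\rangle$ over $\{|y|=r\}$. Testing stationarity against radial functions gives
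$$A'+\Big(\frac dr+\gamma r(1-r^2)\Big)A=2B+\frac Tr.\tag{13}$$

The coefficients are tangentially differentiable almost everywhere on each sphere. Sum the inequality $D\le-k$ over an orthonormal tangent frame. By Cauchy–Schwarz,
$$2\operatorname{div}_Sb+\sum_{V}\Big[|\nabla_SV|^2+\frac{n-2}n(\operatorname{div}_SV)^2\Big]\le-nk,$$
where $V$ runs over the columns of $\sigma$. The average of $\operatorname{div}_Sb$ is $nB/r$. Averaging, and applying Lemma E.1 to each column and then Cauchy–Schwarz, gives
$$2B+\frac Tr\le-kr+\frac{2\sqrt{dAT}}r.\tag{14}$$

On $[\frac14,\frac34]$ we have $r(1-r^2)\ge\frac15$, and $A\le T\le C$ by (5). Combining (13) and (14) yields $A'+\frac\gamma5A\le C\sqrt A-\frac k4$. By Young's inequality,
$$A'+\frac\gamma{10}A\le\frac{C}\gamma-\frac k4 .$$
Integrating over the interval gives
$$0\le A(\tfrac34)\le Ce^{-\gamma/20}+\frac{10}\gamma\big(1-e^{-\gamma/20}\big)\Big(\frac C\gamma-\frac k4\Big).$$
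Hence $k=O(1/\gamma)$, and $\mathsf K_p(h,\gamma)=\Omega(\gamma)$. ∎
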